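# A short proof of the Wasserstein error bound for jump-diffusion processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xia, Li, Shen and Chou bounded the mean-square distance, and hence the Wasserstein distance, between two multidimensional jump-diffusion processes by the discrepancies in their drift, diffusion, and jump functions. We give a half-page proof of this estimate that uses only the martingale property and the isometry of the stochastic integral. It needs neither Itô's formula nor the extra martingale hypothesis of the original theorem. The constant originally printed is incorrect, as two examples show, so we prove the estimate with a corrected constant. This constant is smaller than the one the original argument yields after repair. The same computation gives the best possible constant in terms of the Lipschitz constants of the approximating process.

## 1. Introduction

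Jump-diffusion processes describe systems, such as asset prices [1], in which continuous fluctuations are interrupted by sudden changes. On a time interval $[0,T]$, consider the $\mathbb R^d$-valued process

$$
dX(t)=f(X(t),t)\,dt+\sigma(X(t),t)\,dB_t+\int_U\beta(X(t^-),\xi,t)\,\tilde N(dt,d\xi). \tag{1}
$$

Here $B$ is an $m$-dimensional Brownian motion, and $\tilde N$ is an independent compensated Poisson measure with intensity $\nu(d\xi)\,dt$. To reconstruct Eq. (1) from data, one fits functions $\hat f,\hat\sigma,\hat\beta$. The fitted model can be compared with the true one by giving both the same noise and initial value:

$$
d\tilde X(t)=\hat f(\tilde X(t),t)\,dt+\hat\sigma(\tilde X(t),t)\,dB_t+\int_U\hat\beta(\tilde X(t^-),\xi,t)\,\tilde N(dt,d\xi),\qquad \tilde X(0)=X(0). \tag{2}
$$

The error in the coefficients is measured by

$$
H(t):=\mathbb E\int_0^t\Big(|f-\hat f|^2+|\sigma-\hat\sigma|^2+\int_U|\beta-\hat\beta|^2\,\nu(d\xi)\Big)ds, \tag{3}
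$$

where all functions are evaluated at state $X(s^-)$ and time $s$, and $|\cdot|$ is the Euclidean or Frobenius norm.

The main theorem of Xia, Li, Shen and Chou [2, Theorem 2.1] asserts that, for $t\le T$,

$$
\mathbb E|X(t)-\tilde X(t)|^2\le H(T)\,e^{C_0T},\qquad C_0:=2\bar f+1+(2\bar\sigma+1)m+(2\bar\beta+1)\nu(U), \tag{4}
$$

where $\bar f,\bar\sigma,\bar\beta$ are the Lipschitz constants in Eq. (5) below. They deduce a bound on the Wasserstein distance ($W$-distance) between the two laws, which motivates using that distance as a loss function. Earlier work treated one-dimensional diffusions [3] and the fixed-time laws of one-dimensional jump-diffusions [4].

There are two standard routes to such estimates. The first applies Itô's formula to $|X-\tilde X|^2$ and then a Gronwall argument. This is the route of [2], which follows Mehri and Scheutzow [5] and assumes that the stochastic integrals produced by Itô's formula are martingales. The perturbation theory of Hutzenthaler and Jentzen [6] for continuous processes also starts from Itô's formula.

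The second route is the textbook uniqueness argument [7, Theorem 5.2.1]. It needs only the isometry, but it estimates the drift and noise separately. The resulting exponent contains $\bar f^2T^2$, so it does not give a bound of the strength of Eq. (4).

### 1.1. Contribution

We obtain the strength of the first route with the tools of the second, by computing the cross term between drift and noise exactly. Specifically, we

1. prove the mean-square and $W$-distance bounds, with a corrected constant, without Itô's formula, the martingale hypothesis of [2], or any separate treatment of jumps;
2. show that the same computation yields the optimal constant;
3. show that a correction is unavoidable, because Eq. (4) as printed is false.

The individual ingredients are classical. The identity in Eq. (11) is well known as a consequence of Itô's formula, and we claim no priority for deriving it directly. Brownian and Poisson noise are treated as a single integrator in [5, 8]. Young's inequality with a free weight, combined with an integrating factor, is used in [6].

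### 1.2. Organization

Section 2 contains the main theorem, its complete proof, and the $W$-distance bound. Section 3 treats the temporally decoupled distance. Section 4 gives the counterexamples, and Section 5 concludes. The optimal constant is derived in Appendix A. The proof of the main theorem does not depend on anything that follows it.

## 2. The $W$-distance between the jump-diffusion processes in Eqs. (1) and (2)

In this section we bound the distance between the two processes by $H$. We keep only the following part of the hypotheses of [2].

**Assumption 2.1.** The processes $X$ and $\tilde X$ are adapted càdlàg solutions of Eqs. (1) and (2) on a filtered probability space satisfying the usual conditions, and $\nu(U)<\infty$. There are constants $\bar f,\bar\sigma,\bar\beta>0$ such that, with $\rho:=\frac1d\sum_k|x_k-y_k|$,

$$
|\hat f_i(x,t)-\hat f_i(y,t)|\le\bar f\rho,\quad
|\hat\sigma_{ij}(x,t)-\hat\sigma_{ij}(y,t)|\le\bar\sigma\rho,\quad
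|\hat\beta_i(x,\xi,t)-\hat\beta_i(y,\xi,t)|\le\bar\beta\rho \tag{5}
$$

for all $x,y,\xi,t,i,j$.

We regard $g:=(\sigma,\beta)$ and $\hat g:=(\hat\sigma,\hat\beta)$ as functions with values in the Hilbert space $\mathcal H:=\mathbb R^{d\times m}\oplus L^2(\nu;\mathbb R^d)$, whose norm we also write as $|\cdot|$. Since $\rho^2\le|x-y|^2/d$, the functions $\hat f$ and $\hat g$ have Euclidean Lipschitz constants

$$
K:=\bar f,\qquad L:=\big(m\bar\sigma^2+\nu(U)\bar\beta^2\big)^{1/2}. \tag{6}
$$

We use one fact from the construction of the stochastic integral [8, Chapter 4]. If $G=(G^1,G^2)$ is predictable, $\mathcal H$-valued, and $\mathbb E\int_0^T|G_s|^2ds<\infty$, then

$$
M_t:=\int_0^tG^1_s\,dB_s+\int_0^t\!\!\int_UG^2_s(\xi)\,\tilde N(ds,d\xi)\ \text{ is a martingale, and }\ \mathbb E|M_t|^2=\mathbb E\int_0^t|G_s|^2ds. \tag{7}
$$

**Definition 2.1.** For laws $\mu,\hat\mu$ on a separable Hilbert space,
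$$W_p(\mu,\hat\mu):=\inf\big(\mathbb E\|Y-\hat Y\|^p\big)^{1/p},$$
where the infimum is over all pairs with $Y\sim\mu$ and $\hat Y\sim\hat\mu$. Below, $\mu$ and $\hat\mu$ are the laws of $X$ and $\tilde X$ on $L^2([0,T];\mathbb R^d)$. As in [2], uniqueness in law for Lipschitz equations means that $\hat\mu$ is unchanged if Eq. (2) is driven by an independent copy of the noise.

**Theorem 2.1.** (Mean-square error bound) Suppose Assumption 2.1 holds. For every $\theta>0$ and $t\in[0,T]$,

$$
\mathbb E|X(t)-\tilde X(t)|^2\le(1+\theta)\,e^{\lambda(\theta)t}H(t),\qquad
\lambda(\theta):=2K+L^2+\frac1{1+\theta}+\frac{L^2}{\theta}. \tag{8}
$$

In particular,

$$
\mathbb E|X(t)-\tilde X(t)|^2\le H(t)\exp\big((2K+1+L^2)t+2L\sqrt t\,\big). \tag{9}
$$

*Proof.* We work on $[0,t]$ and may assume $t>0$ and $H(t)<\infty$. Let $A$ and $G$ be the differences between the drift integrands and between the noise integrands of Eqs. (1) and (2), taken at left limits. Then
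$$Z:=X-\tilde X=V+M,$$
where $V_r=\int_0^rA_s\,ds$ and $M$ is the stochastic integral of $G$. Put $a_s:=|f-\hat f|(X(s^-),s)$ and $b_s:=|g-\hat g|(X(s^-),s)$, so that $H'=\mathbb E[a^2+b^2]$ almost everywhere. The triangle inequality gives

$$
|A_s|\le a_s+K|Z_{s^-}|,\qquad |G_s|\le b_s+L|Z_{s^-}|. \tag{10}
$$

We may assume that $A$ and $G$ are square integrable. Indeed, stopping $Z$ at $\tau_n:=\inf\{s:|Z_s|\ge n\}$ multiplies them by $\mathbf 1_{\{s\le\tau_n\}}$. This preserves Eq. (10) and bounds them by $a+Kn$ and $b+Ln$. Fatou's lemma then removes the stopping from the final bound.

Now expand $|V_r+M_r|^2$. Ordinary calculus gives $|V_r|^2=2\int_0^r\langle V_s,A_s\rangle ds$. Because $M$ is a martingale and $A$ is adapted,
$$\mathbb E\langle M_r,V_r\rangle=\int_0^r\mathbb E\langle M_r,A_s\rangle\,ds=\int_0^r\mathbb E\langle M_s,A_s\rangle\,ds .$$
Together with the isometry in Eq. (7), these give

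$$
u(r):=\mathbb E|Z_r|^2=\int_0^r\mathbb E\big[\,2\langle Z_s,A_s\rangle+|G_s|^2\,\big]ds. \tag{11}
$$

Write $z=|Z_s|$, which equals $|Z_{s^-}|$ for almost every $s$. We have $2az\le(1+\theta)a^2+z^2/(1+\theta)$ and $2Lbz\le\theta b^2+L^2z^2/\theta$. Hence Eqs. (10) and (11) give, outside a null set of times that does not depend on $\theta$,

$$
u'\le\mathbb E\big[\,2z(a+Kz)+(b+Lz)^2\,\big]\le\lambda(\theta)\,u+(1+\theta)H'. \tag{12}
$$

Thus $(e^{-\lambda(\theta)s}u)'\le(1+\theta)H'$, and integrating from $u(0)=0$ proves Eq. (8). For Eq. (9), take $\theta=L\sqrt t$ and use $1\le1+\theta\le e^\theta$. ∎

The theorem also holds with all expectations conditioned on $X(0)$. To see this, multiply $Z,A,G,a,b$ by the indicator of an event determined by $X(0)$.

**Corollary 2.1.** (Error bound for the $W$-distance) For $1\le p\le2$,

$$
W_p(\mu,\hat\mu)\le\sqrt{T\,H(T)}\;\exp\Big(\big(K+\tfrac12+\tfrac12L^2\big)T+L\sqrt T\Big). \tag{13}
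$$

*Proof.* The pair $(X,\tilde X)$ is a coupling of $\mu$ and $\hat\mu$, so $W_p^2\le W_2^2\le\int_0^T\mathbb E|X(t)-\tilde X(t)|^2dt$. Apply Eq. (9). ∎

We next compare these bounds with Eq. (4). Its derivation in [2, Appendix A] contains two slips. The constants $\bar\sigma$ and $\bar\beta$ in Eq. (A.3) there should be squared. Also, the factor $2$ multiplying the diffusion and jump errors in that equation is lost in the next one. After repair, that argument gives
$$2H(T)\,e^{(2K+1+2L^2)T}.$$
Eq. (8) with $\theta=1$ gives the smaller bound $2H(t)\,e^{(2K+1/2+2L^2)t}$.

Theorem 2.1 also yields the printed Eq. (4) itself in the following two ranges.

- If $\bar\sigma,\bar\beta\le1$ and $T\ge1$, then $L^2T+2L\sqrt T\le(2L^2+1)T\le(C_0-2K-1)T$, so Eq. (9) implies Eq. (4).
- If $C_0>2K+L^2$, choose $\theta$ with $\lambda(\theta)<C_0$. Then Eq. (8) implies Eq. (4) for all large $T$.

Letting $\theta$ depend on time in Eq. (12) gives the best constant. Define $\Gamma(t)\ge1$ by

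$$
\int_0^{\Gamma(t)-1}\frac{d\theta}{(1+\theta)\lambda(\theta)}=t. \tag{14}
$$

**Theorem 2.2.** (Optimal constant) Under Assumption 2.1,
$$\mathbb E|X(t)-\tilde X(t)|^2\le\Gamma(t)H(t).$$
For any given $d,m,\nu,\bar f,\bar\sigma,\bar\beta$ and $t>0$, no smaller constant is valid for all pairs satisfying Assumption 2.1.

The proof is in Appendix A. It follows that Eq. (4) holds under Assumption 2.1 exactly when $\Gamma(T)\le e^{C_0T}$, and Eq. (12) proves it in every such case.

Like the proof in [2], Assumption 2.1 uses only the Lipschitz constants of the fitted coefficients. The true coefficients in Appendix A are Lipschitz with larger constants. We do not determine the best constant when both models must satisfy Eq. (5) with the same constants. Examples 4.1 and 4.2 show that Eq. (4) fails in that smaller class too.

## 3. The temporally decoupled squared $W_2$ distance

Let $\mu(t)$ and $\hat\mu(t)$ be the laws of $X(t)$ and $\tilde X(t)$. The loss function used in [2, 3] is

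$$
\tilde W_2^2(\mu,\hat\mu):=\int_0^TW_2^2\big(\mu(t),\hat\mu(t)\big)\,dt. \tag{15}
$$

The integrand is at most $\mathbb E|X(t)-\tilde X(t)|^2$, so $\tilde W_2$ also satisfies the bound in Eq. (13).

A separate lower bound is stated in [2, Theorem 3.3]. Its valid form is the inequality of Dowson and Landau [9] and Gelbrich [10], integrated in time. We recall it with a proof for completeness.

**Proposition 3.1.** (Lower bound [9, 10]) Suppose $X(t)$ and $\tilde X(t)$ have finite covariance matrices $C_t$ and $\hat C_t$. Then

$$
\tilde W_2^2(\mu,\hat\mu)\ge\int_0^T\Big(|\mathbb EX(t)-\mathbb E\tilde X(t)|^2+\operatorname{Tr}\big(C_t+\hat C_t-2(C_t^{1/2}\hat C_tC_t^{1/2})^{1/2}\big)\Big)dt. \tag{16}
$$

*Proof.* In any coupling of $\mu(t)$ and $\hat\mu(t)$, write the centered variables as $C_t^{1/2}\eta$ and $\hat C_t^{1/2}\hat\eta$, where $\eta,\hat\eta$ are centered with covariance at most the identity. Take a singular value decomposition $C_t^{1/2}\hat C_t^{1/2}=\sum_ks_kv_kw_k^\top$. By the Cauchy–Schwarz inequality, the expected inner product of the centered variables satisfies
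$$\sum_ks_k\,\mathbb E\big[\langle v_k,\eta\rangle\langle w_k,\hat\eta\rangle\big]\le\sum_ks_k=\operatorname{Tr}(C_t^{1/2}\hat C_tC_t^{1/2})^{1/2}.$$
Expand the squared distance, take the infimum over couplings, and integrate in $t$. ∎

In [2], $C_t$ and $\hat C_t$ are replaced by the covariances $S_t$ and $\hat S_t$ of the martingale parts of the two processes. These agree with $C_t$ and $\hat C_t$ when the initial value is deterministic and the drifts do not depend on the state. Example 4.3 shows that the replacement is not valid in general.

## 4. Examples

In this section $d=1$ and both processes start at $0$. In Examples 4.1–4.3, both models satisfy Eq. (5) with the same constants. The solutions have bounded moments of every order on $[0,T]$, so the martingale hypothesis of [2] holds and Eq. (11) applies without stopping.

We first record a linear family that is also used in Appendix A. Let $h\in\mathcal H$ have all Brownian entries equal to $\bar\sigma$ and jump component identically $\bar\beta$, so that $|h|=L$. For continuous functions $\alpha,\gamma,k$ of time, set

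$$
\hat f=Kx,\qquad \hat g=xh,\qquad f=(K+\alpha)x,\qquad g=\big((1+\gamma)x+k/L\big)h. \tag{17}
$$

Then $\tilde X\equiv0$. Also $\mathbb EX\equiv0$, since the mean solves a homogeneous linear equation starting from $0$. For $u=\mathbb EX^2$, Eqs. (11) and (3) therefore give

$$
u'=\big(2K+2\alpha+L^2(1+\gamma)^2\big)u+k^2,\qquad H'=(\alpha^2+L^2\gamma^2)\,u+k^2. \tag{18}
$$

**Example 4.1.** (Long times) Take $\alpha=\gamma=0$ and $k=1$, and put $c:=2K+L^2$. Since $\hat\mu$ is a point mass,

$$
H(T)=T,\qquad u(T)=\frac{e^{cT}-1}{c},\qquad W_2^2(\mu,\hat\mu)=\frac{e^{cT}-1-cT}{c^2}.
$$

Whenever $c>C_0$, both Eq. (4) and the bound $W_2^2\le TH(T)e^{C_0T}$ of [2, Corollary 2.1] fail for large $T$.

For instance, let $m=\bar f=\bar\beta=\nu(U)=1$, $\bar\sigma=4$, and $T=2$. Then $c=19$ and $C_0=15$. We get $u(T)>150\,e^{30}$ and $W_2^2>8e^{30}$, whereas the printed bounds are $2e^{30}$ and $4e^{30}$. The example also shows that the growth rate $\inf_\theta\lambda(\theta)=c$ in Eq. (8) cannot be lowered.

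**Example 4.2.** (Short times) Let $\hat\sigma_{11}=\bar\sigma|x|$ and $\sigma_{11}=1+\bar\sigma|x|$, and let all other coefficients vanish. Then $\tilde X\equiv0$ and $H(t)=t$. The process $X$ is a continuous square-integrable martingale with $\langle X\rangle_t\ge t$.

By the Dambis–Dubins–Schwarz theorem [11, Chapter V, §1], $X(t)=w(\langle X\rangle_t)$, where $w$ is a Brownian motion in a filtration for which $\langle X\rangle_t$ is a stopping time. This stopping time is integrable and at least $t$. Optional stopping and Jensen's inequality give $\mathbb E|X(t)|\ge\mathbb E|w(t)|=\sqrt{2t/\pi}$. Hence

$$
\mathbb EX(T)^2=\int_0^T\mathbb E\big(1+\bar\sigma|X(t)|\big)^2dt\ \ge\ T+\tfrac43\sqrt{\tfrac2\pi}\,\bar\sigma T^{3/2}\ \ge\ H(T)\big(1+\bar\sigma\sqrt T\big).
$$

For every $\bar\sigma>0$ and every constant $C$, this exceeds $H(T)e^{CT}$ when $T$ is small. Thus Eq. (4) cannot be repaired by changing $C_0$ alone, and the exponent in Eq. (9) must contain a term of order $\sqrt t$.

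**Example 4.3.** (Equal marginals) Let $m=1$, $X=B$, and $d\tilde X=-\tilde X\,dt+\sqrt{1+2t}\,dB_t$. Then $\tilde X(t)$ is a centered Gaussian with variance $\int_0^te^{-2(t-s)}(1+2s)\,ds=t$, so $\tilde W_2(\mu,\hat\mu)=0$. However, $S_t=t$ and $\hat S_t=t+t^2$. The lower bound printed in [2, Theorem 3.3] is then $\int_0^T(\sqrt{t+t^2}-\sqrt t)^2dt>0$.

## 5. Summary & conclusions

We proved the mean-square and $W$-distance error bounds for multidimensional jump-diffusions by expanding one square and integrating one scalar inequality. The printed constant of [2] had to be corrected. The main conclusion drawn from it stands under weaker hypotheses: small errors in the drift, diffusion, and jump functions force a small $W$-distance.

The noise enters the proof only through Eq. (7). The same proof therefore covers infinite jump intensity, provided $\hat g$ is $L$-Lipschitz as a map into $\mathcal H$. We leave open the exact constant when the true and fitted models must share their Lipschitz constants.

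## Appendix A. Proof of Theorem 2.2

The integrand in Eq. (14) is positive and bounded, and its integral over $(0,\infty)$ diverges. So $\Gamma$ is well defined, continuous, and increasing, with
$$\Gamma(0)=1,\qquad \Gamma'=\Gamma\cdot\lambda(\Gamma-1)\quad\text{on }(0,\infty).$$
This is a scalar Riccati-type equation. Describing an optimal gain by such an equation is the idea of the stochastic bounded real lemma for linear systems [12]; see [13] for a version with jumps. We do not use those results.

*Upper bound.* Take $\theta=\Gamma(s)-1$ in Eq. (12). This gives $(u/\Gamma)'\le H'$ almost everywhere. Integrate over $[\varepsilon,t]$, let $\varepsilon\downarrow0$, and remove the stopping as before.

*Optimality.* First let $d=1$, and fix $0<\varepsilon<t$. Put $q(s):=\Gamma(s+\varepsilon)$. In Eq. (17), choose $\alpha=1/q$ and $\gamma=1/(q-1)$, and let $k\not\equiv0$ be continuous and supported in $[0,\varepsilon]$. Then

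$$
q'/q=2K+L^2+\alpha+L^2\gamma,\qquad \alpha=q\alpha^2,\qquad \gamma+\gamma^2=q\gamma^2.
$$

Eq. (18) therefore gives

$$
\Big(\frac uq\Big)'=\frac uq\big(\alpha+L^2(\gamma+\gamma^2)\big)+\frac{k^2}{q}=H'-\Big(1-\frac1q\Big)k^2. \tag{A.1}
$$

We have $q\le\Gamma(2\varepsilon)$ on the support of $k$, and $0<\int_0^tk^2ds\le H(t)$. Integrating Eq. (A.1) yields

$$
\frac{u(t)}{H(t)}\ge\frac{\Gamma(t+\varepsilon)}{\Gamma(2\varepsilon)},
$$

and the right-hand side tends to $\Gamma(t)$ as $\varepsilon\downarrow0$.

For general $d$, use these scalar coefficients in every coordinate, evaluated at $\frac1d\sum_ix_i$. Then Eq. (5) holds, all coordinates of the solution coincide, and both $u$ and $H$ are multiplied by $d$. ∎
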